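\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[skip=0.7em]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Social welfare under institutional reward:\\
a short proof of the phase transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution that rewards cooperators changes both the course of evolution and the net payoff of the population. For finite, well-mixed populations playing the Donation Game or the Public Goods Game under the Fermi rule, Nguyen et al.\ described how expected social welfare varies with the reward, and found a phase transition in the selection intensity. Their proof imports Duong and Han's analysis of a polynomial of degree $2N-4$, where $N$ is the population size, and gives the exact number of turning points only for $N\le100$. We give a short, self-contained proof whose tools are Rolle's theorem and the Cauchy--Schwarz inequality. It treats all $N\ge3$ at once and needs no numerical verification. Thus we recover their theorem, with one misprint corrected, and remove its upper bound on $N$. The argument also yields their localisation of the optimal reward under strong selection, and proves the reward case of a conjecture of Duong and Han on institutional cost.
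\end{abstract}

\tableofcontents

\section{Introduction}

In a social dilemma, selection favours defection although everyone would gain from mutual cooperation. An external institution can reverse this pressure by paying cooperators \cite{sigmund}. It must then decide how much to pay. In a finite population, the answer depends on how strongly payoff differences drive imitation.

Duong and Han \cite{DH} studied this question with the institution's expected cost as the objective. They showed that the cost is monotone in the incentive up to a critical selection intensity, and non-monotone beyond it. In the latter regime they obtained exactly two turning points for populations of size $N\le100$, and conjectured that the bound on $N$ is unnecessary. A bound of the same kind appears in later work on hybrid incentives \cite{DDH}.

Nguyen et al.\ \cite{SW}, building on \cite{SW0}, took social welfare as the objective instead, that is, the payoff of the population minus the spending of the institution. Their main theorem \cite[Theorem 1]{SW} classifies the shape of the welfare curve by reward efficiency and selection intensity. Its difficult steps are quoted from \cite{DH}. First, a polynomial $P$ of degree $2N-4$ has a single positive root. This is proved by finding the signs of all its coefficients, with separate cases according to $N$. Second, an auxiliary function $F$ built from $P$ is positive and tends to infinity. Third, $F$ has a single turning point when $N\le100$. We know of no other proof of the theorem.

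In this paper we replace that analysis by four short lemmas, which hold for every $N\ge3$ and never expand $P$. We keep the welfare formula and the function $F$ of \cite{DH,SW}. Our way of counting zeros is the classical proof, by Rolle's theorem, of the Descartes--Laguerre rule of signs \cite{laguerre}, \cite[Part V]{PS}. Deducing the unimodality of a ratio from a count of its level crossings is also a known device; see \cite{KVZ} and the references there. The main new step is to apply such a count to the welfare curve itself. After multiplication by an elementary factor, a single fourth-order differential operator makes every term positive.

\subsection*{Organisation of the paper}
Section \ref{sec:model} sets up the model and derives the welfare function. Section \ref{sec:results} states the results, compares them with those of \cite{SW} and outlines the argument. Section \ref{sec:conclusion} discusses what is left open. Appendix \ref{sec:proofs} contains the proofs in full.

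\section{Models and Methods}\label{sec:model}

The model is that of \cite{SW}. Throughout, the population is well mixed and has size $N\ge3$.

\subsection{Social dilemmas}

When there are $i$ cooperators, a defector earns $\Pi_D(i)=i\Delta$ on average and a cooperator earns $\Pi_C(i)=i\Delta+\delta$. In the Donation Game with benefit $b$ and cost $c$, where $b>c>0$,
\[
\Delta=\frac{b}{N-1},\qquad \delta=-c-\frac{b}{N-1},\qquad \delta+N\Delta=b-c.
\]
In the Public Goods Game with contribution $c>0$, group size $n\le N$ and enhancement factor $1<r<n$,
\[
\Delta=\frac{rc(n-1)}{n(N-1)},\qquad
\delta=-c\Big(1-\frac{r(N-n)}{n(N-1)}\Big),\qquad \delta+N\Delta=c(r-1).
\]
All that we use about either game is
\begin{equation}\label{eq:dilemma}
\delta<0<\delta+N\Delta .
\end{equation}

\subsection{Evolutionary dynamics under institutional reward}

The institution spends $\theta\ge0$ on each cooperator, whose payoff rises by $a\theta$. Here $a>0$ is the efficiency of the reward. Players imitate each other by the Fermi rule with selection intensity $\beta>0$. Put
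\[
x=\beta(a\theta+\delta),\qquad u=e^x,\qquad q_i=\frac{i(N-i)}{N^2}.
\]
In one step, the number of cooperators moves from $i$ to $i+1$ with probability $q_iu/(1+u)$, moves to $i-1$ with probability $q_i/(1+u)$, and otherwise stays at $i$. The states $0$ and $N$ are absorbing.

Let $U$ be the transition matrix on $\{1,\dots,N-1\}$, let $(n_{ik})=(I-U)^{-1}$, and put $V_i=n_{1,i}+n_{N-1,i}$. The chain starts at $1$ or at $N-1$ with equal probability, so it visits $i$ on average $V_i/2$ times.

\subsection{Social welfare and institutional cost}

In state $i$ the institution spends $i\theta$, and the total payoff net of this spending is $i\big(\delta+N\Delta+(a-1)\theta\big)$. The expected social welfare and the expected cost are therefore
\[
SW(\theta)=\frac{\delta+N\Delta+(a-1)\theta}{2}\sum_{i=1}^{N-1}iV_i,
\qquad
E_r(\theta)=\frac{\theta}{2}\sum_{i=1}^{N-1}iV_i .
\]
The sum was evaluated in \cite{DH}, and we include a derivation for completeness. Let $y_i=q_iV_i/(1+u)$ for $1\le i\le N-1$, and set $y_0=1/u$ and $y_N=1$. The nonsingular system $V(I-U)=e_1+e_{N-1}$ then reads
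\[
(1+u)y_i=uy_{i-1}+y_{i+1}\qquad(1\le i\le N-1).
\]
The sequence $y_i=(1+u+\dots+u^{N-2}+u^{i-1})/(1+u+\dots+u^{N-1})$ satisfies this recurrence and both boundary conditions. Summing $iV_i=N^2(1+u)y_i/(N-i)$ over $i$ gives
\begin{equation}\label{eq:SW}
SW(\theta)=\frac{N^2}{2}\big(\delta+N\Delta+(a-1)\theta\big)\Psi(x),
\qquad E_r(\theta)=\frac{N^2}{2}\,\theta\,\Psi(x),
\end{equation}
where $\Psi=f/g$ and, with $H_N=\sum_{j=1}^{N-1}1/j$,
\[
f(x)=(1+e^x)\sum_{i=1}^{N-1}\Big(H_N+\frac1{N-i}\Big)e^{(i-1)x}=\sum_{j=0}^{N-1}\eta_je^{jx},
\qquad g(x)=\sum_{j=0}^{N-1}e^{jx}.
\]
The coefficients are
\[
\eta_0=H_N+\frac1{N-1},\qquad
\eta_j=2H_N+\frac1{N-j}+\frac1{N-j-1}\quad(1\le j\le N-2),\qquad
\eta_{N-1}=H_N+1 .
\]
Since $N\ge3$, we have $H_N\ge3/2$, and hence
\begin{equation}\label{eq:eta}
H_N<\eta_0<\eta_1<\dots<\eta_{N-2}\le3H_N,\qquad \eta_0<\eta_{N-1}<2H_N .
\end{equation}

\section{Main results}\label{sec:results}

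Lemma \ref{lem:peak} below shows that $\Psi$ has a single critical point $x_0$, which is positive and is its maximiser. Lemma \ref{lem:F} shows that the function
\begin{equation}\label{eq:F}
F(x)=-\frac{\Psi(x)}{\Psi'(x)}-x\qquad(x>x_0)
\end{equation}
has a positive minimum $F^*$. Both $x_0$ and $F^*$ depend only on $N$. Define
\[
\theta_0=\frac{x_0-\beta\delta}{a\beta},\qquad
\theta_\infty=-\frac{\delta}{a},\qquad
a^*=-\frac{\delta}{N\Delta},\qquad
\mathcal K=\frac{\delta+aN\Delta}{1-a}=N\Delta\,\frac{a-a^*}{1-a}\quad(a\ne1).
\]
By \eqref{eq:dilemma}, $0<\theta_\infty<\theta_0$ and $0<a^*<1$. We have $\mathcal K<0$ precisely when $a>1$ or $a<a^*$, and in those cases we put
\[
\beta^*=-\frac{F^*}{\mathcal K}>0 .
\]
These are the thresholds of \cite{SW}. The polynomial used there satisfies $uP(u)=-g(x)^2\Psi'(x)$, so its positive root is $e^{x_0}$, and their function $F$ is \eqref{eq:F} written in the variable $u$.

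\subsection{Social welfare}

\begin{theorem}[Shape of the expected social welfare]\label{thm:main}
Consider either game, with $N\ge3$, $a>0$ and $\beta>0$.

\textbf{(1) Zero-sum transfer ($a=1$).} $SW$ is strictly increasing on $[0,\theta_0]$ and strictly decreasing on $[\theta_0,\infty)$. Its unique maximiser is $\theta_0$.

\textbf{(2) Efficient reward ($a>1$).}
\begin{enumerate}
\item[(i)] If $\beta\le\beta^*$, then $SW$ is strictly increasing on $[0,\infty)$.
\item[(ii)] If $\beta>\beta^*$, then $SW'$ has exactly two zeros $\theta_1<\theta_2$, both larger than $\theta_0$. It is positive on $[0,\theta_1)$, negative on $(\theta_1,\theta_2)$ and positive on $(\theta_2,\infty)$.
\end{enumerate}

\textbf{(3) Inefficient reward ($a<1$).}
\begin{enumerate}
\item[(i)] If $a\ge a^*$, then $SW$ is strictly decreasing on $[\theta_0,\infty)$.
\item[(ii)] If $a<a^*$ and $\beta\le\beta^*$, then $SW$ is strictly decreasing on $[0,\infty)$. In particular, $\max_{\theta\ge\theta_0}SW(\theta)=SW(\theta_0)$.
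\item[(iii)] If $a<a^*$ and $\beta>\beta^*$, then $SW'$ has exactly two zeros $\theta_1<\theta_2$, both larger than $\theta_0$. It is negative on $[0,\theta_1)$, positive on $(\theta_1,\theta_2)$ and negative on $(\theta_2,\infty)$. In particular,
\[
\max_{\theta\ge\theta_0}SW(\theta)=\max\{SW(\theta_0),SW(\theta_2)\}.
\]
\item[(iv)] For all sufficiently large $\beta$, we have $SW'<0$ on $[0,\theta_\infty/2]$. Thus welfare rises as $\theta$ decreases to $0$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{SW}, without the hypothesis $N\le N_0$ that is imposed there in (2)(ii) and (3)(iii). Three points of wording need comment.
\begin{itemize}
\item Part (3)(ii) is printed in \cite{SW} with ``non-decreasing''. This is a misprint, since $SW(\theta)\to-\infty$ as $\theta\to\infty$ when $a<1$. The maximum stated there corresponds to ``non-increasing'', which is the word used in \cite{SW0}.
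\item Part (3)(iv) of \cite{SW} describes $SW$ as increasing as $\theta\to0^+$. The supporting result \cite[Claim 1]{SW} shows that the meaning is the one given above.
\item The condition $N\ge3$ is implicit in \cite{SW}. For $N=2$ the function $\Psi$ is constant and part (1) fails.
\end{itemize}

The localisation result \cite[Theorem 2]{SW} follows in a few lines. It concerns only $a\le1$, because $SW$ is unbounded above when $a>1$.

\begin{theorem}[Localisation of the optimal reward]\label{thm:local}
Fix the game, $N\ge3$ and $0<a\le1$. There is a constant $C$, independent of $\beta$, such that for all sufficiently large $\beta$ every maximiser $\theta^\star$ of $SW$ on $[0,\infty)$ satisfies
\[
\theta^\star=0\qquad\text{or}\qquad|\theta^\star-\theta_\infty|\le\frac{C}{a\beta}.
\]
\end{theorem}

\subsection{Institutional cost}

The same argument proves the reward case of the conjecture stated after \cite[Theorem 3.2]{DH}.

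\begin{corollary}\label{cor:cost}
Consider either game, with $N\ge3$ and $a>0$. If $0<\beta\le-F^*/\delta$, then $E_r$ is strictly increasing on $[0,\infty)$. If $\beta>-F^*/\delta$, then $E_r'$ changes sign exactly twice on $(0,\infty)$, in the order $+,-,+$.
\end{corollary}

\subsection*{Idea of the proofs}

For $a\neq1$, both functions in \eqref{eq:SW} are constant multiples of
\[
W_\kappa(x)=(x+\kappa)\Psi(x)
\]
for suitable values of $\kappa$. The derivatives of $\Psi$ and $W_\kappa$ are unwieldy, so we count how often the functions themselves take a given value. Multiplication by $1-e^{-Nx}$ turns $\Psi$ into a combination of $1,e^{-x},\dots,e^{-Nx}$ whose coefficients of index $2,\dots,N-1$ are negative. It turns $1/(x+\kappa)$, for $\kappa>0$, into a Laplace transform whose density changes sign only at $N$. Rolle's theorem then shows that $\Psi$ takes each value at most twice, and that $W_\kappa$ takes each positive value at most three times.

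The first count gives the single peak of $\Psi$. A critical point of $F$ produces a triple root of an equation $W_\kappa=\lambda$. This exhausts the second count, which forces the critical point to be a minimum. Hence $F$ has only one. The remaining estimates all come from one bound on $\Psi'$, obtained by viewing it as a covariance.

\section{Conclusions and Future Work}\label{sec:conclusion}

In this model, the shape of the welfare curve under reward can be read from the order and size of the coefficients $\eta_j$, with no need to expand its derivative. As a result, the phase transition has the same form for every $N\ge3$. Above the threshold, the two turning points correspond to the two solutions of $F(x)=-\beta\mathcal K$. One lies on each side of the minimiser of $F$, so both can be found by bisection.

We have not treated punishment or hybrid incentives. For the cost of punishment, the coefficients $\eta_j$ occur in reverse order, and the sum and the integral in the proof of Lemma \ref{lem:three} no longer have matching signs. Our argument therefore does not settle the punishment case of the conjecture in \cite{DH}.

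\begin{thebibliography}{9}
\bibitem{sigmund} K.~Sigmund. \emph{The Calculus of Selfishness}. Princeton University Press, 2010.

\bibitem{DH} M.~H. Duong and T.~A. Han. Cost efficiency of institutional incentives for promoting cooperation in finite populations. \emph{Proceedings of the Royal Society A}, 477(2254):20210568, 2021. Theorem numbers refer to the preprint arXiv:2103.01131.

\bibitem{DDH} M.~H. Duong, C.~M. Durbac and T.~A. Han. Cost optimisation of hybrid institutional incentives for promoting cooperation in finite populations. \emph{Journal of Mathematical Biology}, 87:77, 2023.

\bibitem{SW} V.~A. Nguyen, V.~K. Huynh, H.~L. Bui, H.~A. Ha, Q.~D. Le, T.~D. Nguyen, N.~N. Nguyen, Z.~Song, M.~H. Duong, L.~H. Trang and T.~A. Han. Social welfare optimisation under institutional reward and punishment. arXiv:2605.31330, 2026.

\bibitem{SW0} V.~A. Nguyen, V.~K. Huynh, H.~N. Duong et al. Social welfare optimisation in well-mixed and structured populations. arXiv:2512.07453, 2025.

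\bibitem{laguerre} E.~Laguerre. M\'emoire sur la th\'eorie des \'equations num\'eriques. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} (3), 9:99--146, 1883.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{KVZ} D.~Karp, A.~Vishnyakova and Y.~Zhang. Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755, 2024.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand*{\theequation}{A\arabic{equation}}

\section{Proof of the main results}\label{sec:proofs}

Zeros are always counted with multiplicity, and $D=d/dx$. Since $(D+t)\varphi=e^{-tx}(e^{tx}\varphi)'$ for real $t$, applying Rolle's theorem $m$ times gives the following rule for a smooth function $\varphi$ on an interval.
\begin{enumerate}
\item[(R)] If $(D+t_1)\cdots(D+t_m)\varphi$ has no zero, then $\varphi$ has at most $m$ zeros.
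\end{enumerate}

We use two descriptions of $\Psi$. First, summing the geometric series $g$ gives
\begin{equation}\label{eq:diff}
(1-e^{-Nx})\Psi(x)=e^{-Nx}(e^x-1)f(x)=\sum_{k=0}^Nd_ke^{-kx},
\qquad d_k=\eta_{N-1-k}-\eta_{N-k},
\end{equation}
where $\eta_{-1}=\eta_N=0$. By \eqref{eq:eta}, $d_k<0$ for $2\le k\le N-1$, and this range is not empty.

Second, let $J$ be a random variable equal to $j\in\{0,\dots,N-1\}$ with probability $e^{jx}/g(x)$. Direct differentiation gives the standard exponential-family identities
\begin{equation}\label{eq:prob}
\Psi(x)=\mathbb E\,\eta_J,\qquad \Psi'(x)=\Cov(J,\eta_J),\qquad (\log g)''(x)=\Var J .
\end{equation}
In particular $\Psi>\eta_0$ everywhere. The limits of $\Psi$ at $-\infty$ and $+\infty$ are $\eta_0$ and $\eta_{N-1}$, and $\Psi(0)=2H_N$.

\subsection{Zero-sum transfer (\texorpdfstring{$a=1$}{a=1})}

\begin{lemma}\label{lem:peak}
There is $x_0>0$ such that $\Psi'>0$ on $(-\infty,x_0)$ and $\Psi'<0$ on $(x_0,\infty)$.
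\end{lemma}

\begin{proof}
The operator $D(D+1)(D+N)$ annihilates $1$, $e^{-x}$ and $e^{-Nx}$. For any real $\lambda$, \eqref{eq:diff} therefore gives
\[
D(D+1)(D+N)\big[(1-e^{-Nx})(\Psi(x)-\lambda)\big]
=\sum_{k=2}^{N-1}k(k-1)(N-k)\,d_ke^{-kx}<0 .
\]
By (R), the product in square brackets has at most three zeros. Its first factor supplies one, so $\Psi-\lambda$ has at most two.

If $\Psi'(z)=0$, it follows that $z$ is a zero of $\Psi-\Psi(z)$ of order exactly two, and that there is no other zero. Thus $z$ is a strict global maximiser or minimiser of $\Psi$. There is no minimiser, because the infimum $\eta_0$ is not attained. There is a maximiser, because $\Psi(0)$ exceeds both limits at infinity. Hence $\Psi$ has exactly one critical point $x_0$, and $\Psi'$ has the stated signs. Finally $x_0>0$, because \eqref{eq:prob} and \eqref{eq:eta} give
\[
\Psi'(0)=\frac1N\sum_{j>(N-1)/2}\Big(j-\frac{N-1}2\Big)(\eta_j-\eta_{N-1-j})>0 .\qedhere
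\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By \eqref{eq:dilemma} and \eqref{eq:SW}, $SW(\theta)$ is a positive constant times $\Psi(x)$. The variable $x$ increases with $\theta$ and equals $x_0$ at $\theta_0$. Now apply Lemma \ref{lem:peak}.
\end{proof}

\subsection{Efficient reward (\texorpdfstring{$a>1$}{a>1})}

We first find the sign of the derivative of $W_\kappa(x)=(x+\kappa)\Psi(x)$. This part of the argument does not involve $a$.

\begin{lemma}\label{lem:slope}
For every real $x$, we have $2\sinh(|x|/2)\,|\Psi'(x)|<\Psi(x)$.
\end{lemma}

\begin{proof}
We may assume $x\ne0$. From $g(x)=e^{(N-1)x/2}\sinh(Nx/2)/\sinh(x/2)$ we get
\[
\Var J=(\log g)''(x)=\frac1{4\sinh^2(x/2)}-\frac{N^2}{4\sinh^2(Nx/2)}<\frac1{4\sinh^2(x/2)} .
\]
By \eqref{eq:eta}, $|\eta_J-2H_N|\le H_N$, so $\Var\eta_J\le H_N^2<\Psi(x)^2$. The claim follows from the Cauchy--Schwarz inequality $\Psi'(x)^2=\Cov(J,\eta_J)^2\le\Var J\cdot\Var\eta_J$.
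\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:three}
If $\kappa>0$ and $\lambda>0$, then $W_\kappa-\lambda$ has at most three zeros in $(-\kappa,\infty)$.
\end{lemma}

\begin{proof}
For $x>-\kappa$,
\[
\frac{1-e^{-Nx}}{x+\kappa}=\int_0^\infty w(s)e^{-s(x+\kappa)}\,ds,
\qquad
w(s)=\begin{cases}1,&s<N,\\ 1-e^{\kappa N},&s\ge N.\end{cases}
\]
Together with \eqref{eq:diff}, this gives
\[
\Phi(x):=\frac{1-e^{-Nx}}{x+\kappa}\big(W_\kappa(x)-\lambda\big)
=\sum_{k=0}^Nd_ke^{-kx}-\lambda\int_0^\infty w(s)e^{-s(x+\kappa)}\,ds .
\]
The operator $L=D(D+1)^2(D+N)$ multiplies $e^{-sx}$ by $p(s)=s(s-1)^2(s-N)$. The integrand decays exponentially in $s$, locally uniformly in $x>-\kappa$, so we may differentiate under the integral sign:
\[
L\Phi(x)=\sum_{k=2}^{N-1}p(k)d_ke^{-kx}-\lambda\int_0^\infty p(s)w(s)e^{-s(x+\kappa)}\,ds .
\]
In the sum, $p(k)$ and $d_k$ are both negative. In the integral, $p\le0<w$ on $(0,N)$ and $w<0<p$ on $(N,\infty)$. Hence $L\Phi>0$, and by (R) the function $\Phi$ has at most four zeros in $(-\kappa,\infty)$. The factor $1-e^{-Nx}$ supplies one of them, at $x=0$.
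\end{proof}

By the definition \eqref{eq:F} of $F$, for every real $\kappa$ we have
\begin{equation}\label{eq:Wprime}
W_\kappa'(x)=\Psi(x)+(x+\kappa)\Psi'(x)=-\Psi'(x)\big(F(x)-\kappa\big)\qquad(x>x_0),
\end{equation}
where $-\Psi'(x)>0$ by Lemma \ref{lem:peak}.

\begin{lemma}\label{lem:F}
On $(x_0,\infty)$, the function $F$ decreases strictly from $+\infty$ to a minimum $F^*>0$, and then increases strictly to $+\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:slope} gives $F(x)>2\sinh(x/2)-x$. Since $x_0>0$, it follows that $F$ is positive and tends to $+\infty$ as $x\to\infty$. It also tends to $+\infty$ as $x\downarrow x_0$, because $\Psi'(x_0)=0$. It remains to show that $F$ has only one critical point.

Suppose $F'(z)=0$, and put $\kappa=F(z)>0$ and $\lambda=W_\kappa(z)>0$. By \eqref{eq:Wprime},
\[
W_\kappa'(z)=W_\kappa''(z)=0,\qquad W_\kappa'''(z)=-\Psi'(z)F''(z).
\]
By Lemma \ref{lem:three}, the zero $z$ of $W_\kappa-\lambda$ has order exactly three, and there is no other zero in $(-\kappa,\infty)$. Since $W_\kappa(-\kappa)=0<\lambda$, the function $W_\kappa-\lambda$ is negative on $(-\kappa,z)$. Therefore $W_\kappa'''(z)>0$, that is, $F''(z)>0$.

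So every critical point of $F$ is a strict local minimum. Two such points would have a local maximum between them, so there is only one.
\end{proof}

\begin{proposition}\label{prop:sign}
If $0\le\kappa\le F^*$, then $W_\kappa'>0$ on $\mathbb R$, except possibly at one point. If $\kappa>F^*$, then there are $x_2>x_1>x_0$ such that $W_\kappa'<0$ on $(x_1,x_2)$ and $W_\kappa'>0$ outside $[x_1,x_2]$.
\end{proposition}

\begin{proof}
Recall that $W_\kappa'=\Psi+(x+\kappa)\Psi'$. If $x<-\kappa$, then $|x+\kappa|\le|x|\le2\sinh(|x|/2)$, so $W_\kappa'(x)>0$ by Lemma \ref{lem:slope}. If $-\kappa\le x\le x_0$, then $(x+\kappa)\Psi'(x)\ge0$, so again $W_\kappa'(x)>0$. If $x>x_0$, then $W_\kappa'(x)$ has the sign of $F(x)-\kappa$ by \eqref{eq:Wprime}, and Lemma \ref{lem:F} applies.
\end{proof}

For $a\ne1$, substituting $\theta=(x-\beta\delta)/(a\beta)$ in \eqref{eq:SW} gives
\begin{equation}\label{eq:reduce}
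SW(\theta)=\frac{N^2(a-1)}{2a\beta}\,W_\kappa(x),\qquad
SW'(\theta)=\frac{N^2(a-1)}2\,W_\kappa'(x),\qquad \kappa=-\beta\mathcal K .
\end{equation}
When $\mathcal K<0$, we have $\kappa>0$, and $\kappa\le F^*$ is equivalent to $\beta\le\beta^*$.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Here $\mathcal K<0$, and $SW'$ has the sign of $W_\kappa'$. Both parts follow from Proposition \ref{prop:sign}, with $\theta_i=(x_i-\beta\delta)/(a\beta)>\theta_0$ for $i=1,2$.
\end{proof}

\subsection{Inefficient reward (\texorpdfstring{$a<1$}{a<1})}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
By \eqref{eq:reduce}, $SW'$ now has the sign of $-W_\kappa'$.

(i) If $a\ge a^*$, then $\kappa\le0<F^*$. So $W_\kappa'>0$ on $(x_0,\infty)$ by \eqref{eq:Wprime}.

(ii) and (iii) If $a<a^*$, then $\mathcal K<0$. Proposition \ref{prop:sign} gives the stated signs, with $\theta_1$ and $\theta_2$ defined as above. The formulas for the maxima follow from these signs.

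(iv) For $0\le\theta\le\theta_\infty/2$ we have $\beta\delta\le x\le\beta\delta/2$. Once $\beta$ is large enough,
\[
|x+\kappa|\le\beta\big(|\delta|+|\mathcal K|\big)\le2\sinh(\beta|\delta|/4)\le2\sinh(|x|/2)
\]
on this whole range. Lemma \ref{lem:slope} then gives $W_\kappa'(x)>0$.
\end{proof}

\subsection{Localisation and institutional cost}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\theta^\star>0$ be a maximiser, and put $x^\star=\beta(a\theta^\star+\delta)=a\beta(\theta^\star-\theta_\infty)$. We must bound $x^\star$ independently of $\beta$. If $a=1$, then $x^\star=x_0$.

Let $a<1$, and write $\ell(\theta)=\delta+N\Delta-(1-a)\theta$. From $SW(\theta^\star)\ge SW(0)>0$ we get $\ell(\theta^\star)>0$. The equation $SW'(\theta^\star)=0$ reads $a\beta\,\ell(\theta^\star)\Psi'(x^\star)=(1-a)\Psi(x^\star)$. Thus $\Psi'(x^\star)>0$, and so $x^\star<x_0$.

For large $\beta$, Theorem \ref{thm:main}(3)(iv) gives $\theta^\star>\theta_\infty/2$, so $0<\ell(\theta^\star)<\ell(\theta_\infty/2)<\ell(0)$. Using $SW(\theta^\star)\ge SW(0)$ again,
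\[
\Psi(x^\star)\ge\frac{\ell(0)}{\ell(\theta^\star)}\,\Psi(\beta\delta)>\frac{\ell(0)}{\ell(\theta_\infty/2)}\,\eta_0 .
\]
The right-hand side exceeds $\eta_0$ and does not depend on $\beta$. Since $\Psi(x)\to\eta_0$ as $x\to-\infty$, this bounds $x^\star$ from below.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
By \eqref{eq:SW}, $E_r'(\theta)=\frac{N^2}2W_\kappa'(x)$ with $\kappa=-\beta\delta>0$. Apply Proposition \ref{prop:sign}, and note that $x>x_0$ implies $\theta>0$.
\end{proof}

\end{document}
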